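# Trading degree for level in semidefinite hierarchies for copositive programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard inner approximations of the copositive cone write $(e^\top x)^r x^\top Mx$ as a sum of monomials times squares. Dobre and Vera collect them in one family $\mathbb H^r_k$, where $r$ is the level and $k$ bounds the degree of the squares. The case $k=2$ is the hierarchy of Peña, Vera and Zuluaga, and the case $k\ge r+2$ is the hierarchy of Parrilo. We ask whether a lower degree can be compensated by a higher level.

For a single matrix it can, provided $k\ge2$: every matrix in Parrilo's hierarchy lies in that of Peña, Vera and Zuluaga. In particular, the latter contains all $5\times5$ copositive matrices. For a whole cone it cannot: for each even $k\ge 2$ there is a matrix size, depending only on $k$, for which $\mathbb H^k_{k+2}$ is contained in none of the cones $\mathbb H^r_k$.

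## 1 Introduction

Copositive programs are usually approached through hierarchies of tractable cones. Three of these are in common use: the polyhedral cones $\mathcal C^r$ of de Klerk and Pasechnik [8], the semidefinite cones $\mathcal Q^r$ of Peña, Vera and Zuluaga [13], and the semidefinite cones $\mathcal K^r$ of Parrilo [12]. They satisfy $\mathcal C^r\subseteq\mathcal Q^r\subseteq\mathcal K^r$, and by Pólya's theorem [14] each hierarchy covers the interior of the copositive cone.

To reduce all three by symmetry at once, Dobre and Vera [5] write them as members of a family $\mathbb H^r_k$, in which $k$ bounds the degree of the sums of squares (sos). In [5] the second index is a notational device, but it also governs the cost. For $n\times n$ matrices, the semidefinite blocks of $\mathcal Q^r=\mathbb H^r_2$ have size $n$ at every level, while those of $\mathcal K^r$ grow with $r$. The computations of [5] all use $k=2$. It is natural to ask what this choice loses.

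Previous work concentrates on the level. For $n\ge5$ no cone $\mathcal K^r$ equals the copositive cone [4], and explicit matrices separating the first levels are given in [17]. For $n\ge 6$ some copositive matrices lie in no $\mathcal K^r$ [10]. Schweighofer and Vargas [16] proved that every $5\times5$ copositive matrix lies in some $\mathcal K^r$, and that so does the matrix encoding the stability number of any graph.

Squares of linear forms are known to suffice in special cases. Baek and Vargas [1] recently placed the matrix of a graph with stability number $\alpha$ in $\mathcal Q^{\alpha-1}$, which proves the de Klerk–Pasechnik conjecture. For $5\times5$ matrices such squares suffice if the multiplier $e^\top x$ may be replaced by one that depends on the matrix [18].

In 0/1 optimization, higher degree is known to help. Some unique games instances resist a growing number of Sherali–Adams rounds added to the basic semidefinite relaxation [15], yet have sos refutations of constant degree [2]. There the size of the instance must grow with the number of rounds.

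### 1.1 Our Contribution

We answer the question both for single matrices and for whole cones.

First, for every matrix size,
$$\bigcup_r\mathcal Q^r=\bigcup_r\mathcal K^r$$
(Theorem 1). Hence the union $\bigcup_r\mathbb H^r_k$ is the same for all $k\ge2$, and any result placing a matrix in Parrilo's hierarchy transfers to the cheaper one. For example, every $5\times5$ copositive matrix lies in some $\mathcal Q^r$, which strengthens the theorem of [16].

Second, the level needed in this transfer cannot be bounded in terms of the original level and the matrix size. For each even $k\ge2$ there is a fixed size in which
$$\mathbb H^k_{k+2}\not\subseteq\mathbb H^r_k\quad\text{for all }r$$
(Theorem 2). The cone on the left is the first one in which squares of degree $k+2$ occur, so its level cannot be lowered. In particular, in a suitable fixed size, no $\mathcal Q^r$ contains $\mathcal K^2$. The separation holds with a margin of order $r^{-(k+3)}$. We do not estimate the matrix size.

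To our knowledge both results are new. The first proof uses states on ideals, a technique of Burgdorf, Scheiderer and Schweighofer [3] that was applied to copositivity in [16]. Our contribution there is the ideal, which we construct by expanding a given certificate at points inside and outside the simplex. The second proof starts from the knapsack lower bound of Grigoriev [7] and Laurent [9]. We encode it in a highly symmetric matrix, which gives a separation up to a bounded level. One additional row and column then extends the separation to all levels.

## 2 Preliminaries

### 2.1 The cones $\mathbb H^r_k$

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices and $J$ the all-ones matrix. Put
$$q_M(x)=x^\top Mx,\qquad s=e^\top x,\qquad \Delta=\{x\ge0:s=1\}.$$
For $I\subseteq\{1,\dots,n\}$ let $x^I=\prod_{i\in I}x_i$.

For even $k$, let $\mathcal F^d_k$ be the convex cone generated by the forms $x^\beta p^2$ of degree $d$, where $p$ is a form with $2\deg p\le k$. Following [5],
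$$\mathbb H^r_k=\{M\in\mathbb S: s^rq_M\in\mathcal F^{r+2}_k\}.$$
These cones increase with $r$ and with $k$. We have $\mathbb H^r_0=\mathcal C^r$, $\mathbb H^r_2=\mathcal Q^r$ and, by [19], $\mathbb H^r_k=\mathcal K^r$ for $k\ge r+2$. The cone $\mathcal K^0$ consists of the sums of a positive semidefinite and a nonnegative matrix.

### 2.2 A membership criterion

Let $A=\mathbb R[x]/(s-1)$, and let $\mathcal S\subseteq A$ be the image of the polynomials with nonnegative coefficients. By Pólya's theorem, $\mathcal S$ contains every element of $A$ that is positive on $\Delta$.

We call the forms $1$, $x_j$, $x_ix_j$ and $\ell^2$, with $\ell$ linear, *elementary*. Let $\mathcal T\subseteq A$ consist of the finite sums of elementary forms with coefficients in $\mathcal S$. Then $\mathcal S\mathcal T\subseteq\mathcal T$. Homogenizing with powers of $s$ shows that
$$q_M\in\mathcal T\iff M\in\mathcal Q^r\text{ for some }r.\tag{1}$$

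Let $\mathfrak a$ be an ideal of $A$ and let $z\in\Delta$. A *state at $z$* is a linear map $\phi:\mathfrak a\to\mathbb R$ that is nonnegative on $\mathcal T\cap\mathfrak a$ and satisfies $\phi(af)=a(z)\phi(f)$ for $a\in A$, $f\in\mathfrak a$. The next lemma is a version of the criterion in [3]. We include a direct proof.

**Lemma 1.** *Let $\mathfrak a$ be generated by elements of $\mathcal T$, and let $f\in\mathfrak a$. If $\phi(f)>0$ for every nonzero state $\phi$ at every point of $\Delta$, then $f\in\mathcal T$.*

*Proof.* Choose finitely many generators $g_i\in\mathcal T$ of $\mathfrak a$. Fix $z\in\Delta$, with maximal ideal $\mathfrak m_z$. The image of $\mathcal T\cap\mathfrak a$ is a convex cone spanning the finite-dimensional space $\mathfrak a/\mathfrak m_z\mathfrak a$, and its dual cone consists of the states at $z$. By hypothesis the image of $f$ is an interior point. So the image of $f-\varepsilon\sum_i g_i$ lies in the cone for some $\varepsilon>0$. This means that
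$$f=f_z+\sum_i a_{z,i}g_i,\qquad f_z\in\mathcal T,\quad a_{z,i}\in A,\quad a_{z,i}(z)>0 .$$

Finitely many of the open sets $\{w: a_{z,i}(w)>0\text{ for all }i\}$ cover $\Delta$. Let $(\pi_z)$ be a continuous partition of unity subordinate to them. Then $\sum_z\pi_za_{z,i}>0$ on $\Delta$ for each $i$. This remains true when the $\pi_z$ are replaced by their Bernstein polynomials of a large degree, which lie in $\mathcal S$ and still add up to $1$. By Pólya's theorem,
$$f=\sum_z\pi_zf_z+\sum_i\Big(\sum_z\pi_za_{z,i}\Big)g_i\in\mathcal T.\qquad\square$$

### 2.3 Symmetry on the Boolean cube

The degree of a function on $\{\pm1\}^N$ is the degree of its multilinear expression. Let $S=y_1+\dots+y_N$. We use the following known decomposition, which underlies Blekherman's theorem on symmetric sos (see [11, Appendix B] and [6]).

**Lemma 2.** *Let $d\le N/2$. There are functions $h_\mu$ on $\{\pm1\}^N$, of degrees $j_\mu\le d$, with the following properties.*

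*(i) For each $d'\le d$, the functions $S^ih_\mu$ with $i+j_\mu\le d'$ form a basis of the functions of degree at most $d'$.*

*(ii) The average of $h_\mu h_\nu$ over a slice $S=t$ is $0$ if $\mu\ne\nu$, and is $\prod_{0\le i<j_\mu}(N-2i+t)(N-2i-t)$ if $\mu=\nu$.*

The $h_\mu$ of degree $j$ form an orthogonal basis of the irreducible module spanned by the products of $j$ differences $y_i-y_{i'}$ over disjoint pairs. Part (ii) follows from Schur's lemma and the evaluation of one such product, after scaling.

## 3 Squares of linear forms suffice for each matrix

**Theorem 1.** *For every $n$ and every even $k\ge2$,*
$$\bigcup_r\mathcal Q^r=\bigcup_r\mathbb H^r_k=\bigcup_r\mathcal K^r .$$

The restriction $k\ge2$ is necessary. The form $(x_1-x_2)^2$ has a positive zero, so its matrix lies in no $\mathcal C^r$.

Throughout this section we fix $M\in\mathcal K^r$, write $q=q_M$, and fix a certificate
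$$s^rq=\sum_t t,\tag{2}$$
in which each *term* $t$ is a form $x^\beta p^2$ of degree $r+2$. By (1), it is enough to show that $q\in\mathcal T$.

### 3.1 Expanding the certificate at the zeros

For $v\in\mathbb R^n$, let $t_v^{(d)}$ be the homogeneous part of degree $d$ of $t(v+x)$. If $p_*$ is the lowest nonzero homogeneous part of $p(v+x)$, then the lowest nonzero part of $t(v+x)$ is
$$\Big(\prod_{i:\,v_i\ne0}v_i^{\beta_i}\Big)\Big(\prod_{i:\,v_i=0}x_i^{\beta_i}\Big)p_*^2 .\tag{3}$$
If (3) has degree at most two, it is a multiple of an elementary form. The multiple is positive when $v\ge0$.

Let $Z=\{z\in\Delta:q(z)=0\}$. For $z\in Z$, let $I(z)$ be the support of $z$ and put $U(z)=\{j:(Mz)_j=0\}$. Since $M$ is copositive, $Mz\ge0$ and $I(z)\subseteq U(z)$. Let $q_z$ be obtained from $q$ by setting the variables outside $U(z)$ to zero.

Among the elementary quadratic forms in the variables of $U(z)$, let $E_z$ consist of those $g$ for which $q_z-\varepsilon g$ is a nonnegative combination of such forms for some $\varepsilon>0$. Let $\mathfrak b_z\subseteq\mathbb R[x]$ be the ideal generated by $E_z$ and by the $x_j$ with $j\notin U(z)$. It depends on $z$ only through $U(z)$.

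**Lemma 3.** *Let $z\in Z$.*

*(i) The form $q_z$ is a nonnegative combination of elements of $E_z$.*

*(ii) For every term $t$ and every $d\le2$, we have $t_z^{(d)}\in\mathfrak b_z$.*

*(iii) For every $i$, we have $x_i(Mx)_i^2\in\mathfrak b_z$.*

*(iv) For every $u\in Z$ and $j\notin U(u)$, we have $x^{I(u)}x_j\in\mathfrak b_z$.*

*Proof.* Put $U=U(z)$. We may set the variables outside $U$ to zero, since they lie in $\mathfrak b_z$. Then (2) gives
$$\sum_t t(z+x)=(1+s)^rq_z(x).$$
Each summand is nonnegative for $x\ge0$, so each is $O(\|x\|^2)$ as $x\to0$ in the orthant. Hence its constant and linear parts vanish. By (3), its quadratic part is a nonnegative multiple of an elementary form. These quadratic parts add up to $q_z$, which proves (i) and (ii).

By (i), we can write $M_{UU}=Q+N$ with $Q\succeq0$ and $N\ge0$. Then $(Qx)_i^2\in E_z$ for $i\in U$, and $x_ix_j\in E_z$ whenever $N_{ij}>0$. So $x_i(Nx)_i\in\mathfrak b_z$, and (iii) follows by expanding $x_i\big((Qx)_i+(Nx)_i\big)^2$.

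In (iv) we may assume $I(u)\cup\{j\}\subseteq U$. From $u^\top Qu+u^\top Nu=0$ we get $Qu=0$, so $(Nu)_j=(Mu)_j>0$. Thus $N_{ij}>0$ for some $i\in I(u)$, and $x_ix_j\in E_z$ divides $x^{I(u)}x_j$. $\square$

### 3.2 An ideal containing $q$

Let $\mathfrak a_0\subseteq A$ be the ideal generated by
$$x_i(Mx)_i^2\ \ (1\le i\le n),\qquad x^{I(z)}x_j\ \ (z\in Z,\ j\notin U(z)),\qquad x^{I(z)}g\ \ (z\in Z,\ g\in E_z).\tag{4}$$
It contains the image of $x^{I(z)}\mathfrak b_z$ for every $z\in Z$. Let $\mathfrak a$ be the ideal generated by all $f\in\mathcal T$ such that $f+f'\in\mathfrak a_0$ for some $f'\in\mathcal T$. The elements (4) lie in $\mathcal T$, so $\mathfrak a_0\subseteq\mathfrak a$.

**Lemma 4.** *Let $K\subseteq\{1,\dots,n\}$ be nonempty. Let $g$ be an elementary form that lies in $\mathfrak b_z$ for all $z\in Z$ with $I(z)\supseteq K$. Then $(x^K)^Ng\in\mathfrak a$ for some $N$.*

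*Proof.* Put
$$\mathfrak i=\{a\in A:ag\in\mathfrak a_0\},\qquad \mathfrak e=(\mathcal S+\mathfrak i)\cap-(\mathcal S+\mathfrak i).$$
Since $A=\mathcal S-\mathcal S$, the set $\mathfrak e$ is an ideal, and it contains $\mathfrak i\supseteq\mathfrak a_0$. Moreover,
$$a,b\in\mathcal S,\quad a+b\in\sqrt{\mathfrak e}\quad\Longrightarrow\quad a\in\sqrt{\mathfrak e}.\tag{5}$$
Indeed, if $(a+b)^N\in\mathfrak e$, then $-a^N=\big((a+b)^N-a^N\big)-(a+b)^N\in\mathcal S+\mathfrak i$.

We show by downward induction on $|B|$ that $x^B\in\sqrt{\mathfrak e}$ for all $B\supseteq K$. If $B=I(z)$ for some $z\in Z$, then $x^B\in\mathfrak i$ by hypothesis.

Otherwise $M_{BB}$ has no positive vector in its kernel. By Stiemke's lemma there is $c\in\mathbb R^B$ such that $d=M_{BB}c$ is nonnegative and nonzero. For $i\in B$ we have $x^B(Mx)_i\in\sqrt{\mathfrak e}$ by (4). For $j\notin B$ we have $x^Bx_j\in\sqrt{\mathfrak e}$ by induction. Taking a linear combination gives
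$$x^B\sum_{i\in B}d_ix_i\in\sqrt{\mathfrak e}.$$
By (5), $x^Bx_i\in\sqrt{\mathfrak e}$ for some $i\in B$, and therefore $x^B\in\sqrt{\mathfrak e}$.

The case $B=K$ gives $(x^K)^N+b\in\mathfrak i$ for some $N$ and some $b\in\mathcal S$. Then $(x^K)^Ng+bg\in\mathfrak a_0$, and both summands lie in $\mathcal T$. $\square$

The next lemma uses the certificate a second time, now at points that may have negative coordinates.

**Lemma 5.** *We have $q\in\mathfrak a$.*

*Proof.* Suppose not. By the Nullstellensatz, the proper ideal $(\mathfrak a:q)=\{a\in A:aq\in\mathfrak a\}$ has a zero $w\in\mathbb C^n$ with $s(w)=1$. Let $K$ be the support of $w$. The elements $x_i(Mx)_i^2$ vanish at $w$, so $M_{KK}w_K=0$.

It follows that none of the linear forms $s$ and $x_i$ $(i\in K)$ vanishes identically on the real kernel of $M_{KK}$. Hence there is $v\in\mathbb R^n$ with support $K$ such that $s(v)=1$ and $(Mv)_i=0$ for $i\in K$. In particular $q(v)=0$.

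We claim that
$$t_v^{(d)}\in\mathfrak b_z\quad\text{for all terms }t,\text{ all }d\le2,\text{ and all }z\in Z\text{ with }I(z)\supseteq K.\tag{6}$$
For such $z$ we have $v^\top Mz=0$, so $z+\varepsilon v$ is a nonnegative zero of $q$ when $|\varepsilon|$ is small. Thus $M(z+\varepsilon v)\ge0$ for both signs of $\varepsilon$, and $(Mv)_j=0$ for $j\in U(z)$. For small $|\varepsilon|$, the point $(z+\varepsilon v)/(1+\varepsilon)\in Z$ therefore has the same set $U$ as $z$.

Now $t_u^{(d)}$ is homogeneous of degree $r+2-d$ in $u$. So Lemma 3(ii) gives $t^{(d)}_{z+\varepsilon v}\in\mathfrak b_z$ for all small $|\varepsilon|$. This expression is a polynomial in $\varepsilon$, and its coefficient of $\varepsilon^{r+2-d}$ is $t_v^{(d)}$. This proves (6).

Let $\mathfrak c\subseteq\mathbb R[x]$ be generated by those lowest parts (3) at $v$ that have degree at most two. They are nonzero multiples of elementary forms, so by (6) Lemma 4 applies to each of them. Hence the image of $(x^K)^N\mathfrak c$ lies in $\mathfrak a$ for some $N$.

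All parts $t_v^{(d)}$ with $d\le2$ lie in $\mathfrak c$. Indeed, if the lowest part of $t(v+x)$ is constant, then $\mathfrak c$ is the unit ideal. If it is linear, it is a multiple of a variable that divides $t(v+x)$. The remaining cases are immediate.

Put $\lambda=2(Mv)^\top x$. At $v+x$ the left side of (2) equals $(1+s)^r(\lambda+q)$, whose parts of degrees one and two are $\lambda$ and $q+rs\lambda$. Both lie in $\mathfrak c$, so $q\in\mathfrak c$. Therefore $(x^K)^N\in(\mathfrak a:q)$. This monomial does not vanish at $w$, a contradiction. $\square$

### 3.3 Proof of Theorem 1

We apply Lemma 1 to $q\in\mathfrak a$. Let $\phi$ be a state at $z\in\Delta$ with $\phi(q)\le0$. We must show that $\phi=0$.

Suppose first that $q(z)>0$. For all $f\in\mathfrak a$,
$$q(z)\phi(f)=\phi(qf)=f(z)\phi(q).$$
Since $q(z)=\sum_iz_i(Mz)_i$, some $f=x_i(Mx)_i^2$ is positive at $z$. This choice gives $\phi(q)\ge0$. So $\phi(q)=0$, and the same identity gives $\phi=0$.

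Now suppose that $z\in Z$. For each $u\in Z$ write $q=q_u+\sum_{j\notin U(u)}x_j\lambda_{u,j}$, where the $\lambda_{u,j}$ are linear forms with $\lambda_{u,j}(u)=2(Mu)_j>0$. Multiplying by $x^{I(u)}$ and applying $\phi$ gives
$$z^{I(u)}\phi(q)=\phi\big(x^{I(u)}q_u\big)+\sum_{j\notin U(u)}\lambda_{u,j}(z)\,\phi\big(x^{I(u)}x_j\big).\tag{7}$$
Here $x^{I(u)}q_u\in\mathcal T\cap\mathfrak a$ by Lemma 3(i). For $g\in E_u$ and small $\varepsilon>0$, we also have $x^{I(u)}(q_u-\varepsilon g)\in\mathcal T\cap\mathfrak a$. Consequently,
$$\phi\big(x^{I(u)}q_u\big)=0\quad\Longrightarrow\quad\phi\big(x^{I(u)}g\big)=0\ \text{ for all }g\in E_u.\tag{8}$$

Take $u=z$ in (7). The left side is nonpositive and every summand on the right is nonnegative, so all of them vanish and $\phi(q)=0$. By (8), $\phi$ vanishes on the image of $x^{I(z)}\mathfrak b_z$. Since $z^{I(z)}>0$, it vanishes on every element of $\mathfrak a$ that is represented by a polynomial in $\mathfrak b_z$. By Lemma 3(iii) and (iv), this covers the first two families in (4).

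For arbitrary $u\in Z$, equation (7) now reads $\phi(x^{I(u)}q_u)=0$. By (8), $\phi$ vanishes on the third family too, and hence on $\mathfrak a_0$. Finally, if $f,f'\in\mathcal T$ and $f+f'\in\mathfrak a_0$, then $\phi(f)$ and $\phi(f')$ are nonnegative with sum zero. So $\phi$ vanishes on the generators of $\mathfrak a$, and $\phi=0$. $\square$

Schweighofer and Vargas [16] show that every $5\times5$ copositive matrix lies in some $\mathcal K^r$. Theorem 1 gives the following.

**Corollary 6.** *Every $5\times5$ copositive matrix lies in $\mathcal Q^r$ for some $r$.*

Theorem 1 also applies to optimization. If some level of Parrilo's hierarchy attains the optimal value of a copositive program, then so does some level of the hierarchy $\mathcal Q^r$. For a symmetric program of this kind, the outer symmetry reduction of [5] with blocks of size $n$ is therefore eventually exact.

## 4 The level cannot be bounded

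**Theorem 2.** *For every even $k\ge2$ there are $n_k\in\mathbb N$ and $c_k>0$ with the following property. For all $n\ge n_k$ and all $r\ge1$, there is an $n\times n$ matrix $M$ with entries in $[-1,1]$ such that*
$$M\in\mathbb H^k_{k+2}=\mathcal K^k\qquad\text{and}\qquad M+c_kr^{-(k+3)}J\notin\mathbb H^r_k .$$
*In particular, $\mathbb H^k_{k+2}\not\subseteq\mathbb H^r_k$.*

Fix $k$, and put $l=2k+1$ and $B=(k+2)(k+3)-1$.

### 4.1 A system of quadratic equations

Take variables $w_0,\dots,w_l$, put $\tau=w_1+\dots+w_l$, and define
$$g_0=w_0^2+\tau^2-\tfrac14,\qquad g_a=w_a^2-1\quad(1\le a\le l).$$
Let $\mathfrak q$ be the ideal they generate. It has no real zero, because $l$ is odd. The following variant of the bound in [7, 9] shows that squares of polynomials of degree $k$ do not detect this. Deriving such bounds from Lemma 2 follows [11].

**Lemma 7.** *There is a linear functional $\Lambda$ on $\mathbb R[w]$ such that $\Lambda(1)=1$, $\Lambda(\mathfrak q)=0$, and $\Lambda(u^2)>0$ for all $u\notin\mathfrak q$ of degree at most $k$.*

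*Proof.* Modulo $\mathfrak q$, every polynomial has a unique expression $f_0+w_0f_1$, with $f_0,f_1$ functions on $\{\pm1\}^l$. Let $\bar f_0(t)$ be the polynomial of degree at most $l$ that interpolates the averages of $f_0$ over the slices $\tau=t$. Define
$$\Lambda(f_0+w_0f_1)=\int_{-1/2}^{1/2}\bar f_0(t)\,dt .$$

If $\deg u\le k$, then $u\equiv u_0+w_0u_1$ with $\deg u_0\le k$ and $\deg u_1\le k-1$. For $u^2$ we get $f_0=u_0^2+(\frac14-\tau^2)u_1^2$. Use Lemma 2 to write $u_i=\sum_\mu u_{i,\mu}(\tau)h_\mu$. Then
$$\bar f_0(t)=\sum_\mu\Big(u_{0,\mu}(t)^2+\big(\tfrac14-t^2\big)u_{1,\mu}(t)^2\Big)\prod_{0\le i<j_\mu}\big((l-2i)^2-t^2\big),$$
since the right side has the correct values and has degree at most $2k<l$. The products are positive for $|t|\le\frac12$. So the integral is positive unless $u_0=u_1=0$. $\square$

### 4.2 A symmetric encoding

We replace each $w_a$ by a normalized sum of many signs. Fixing a few signs then says almost nothing about $w$, which makes monomial multipliers of low degree ineffective.

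Let $\Omega$ be a disjoint union of blocks $\Omega_0,\dots,\Omega_l$, each of size $m$. On the cube $\{\pm1\}^\Omega$ put
$$w_a=m^{-1/2}\sum_{i\in\Omega_a}y_i .$$
Then $g_0,\dots,g_l$ become functions of degree at most two.

A *label* $\lambda=(\pi,\eta)$ consists of a two-element set $\pi\subseteq\Omega$ and an assignment $\eta\in\{\pm1\}^\pi$. Let $\chi_\lambda$ be the indicator function of $y_\pi=\eta$. Two labels *conflict* if they assign opposite signs to some coordinate.

Take one variable $x_\lambda$ for each label, and let $\kappa=\binom{|\Omega|}{2}$. Let $\psi$ be the ring homomorphism from $\mathbb R[x]$ to the functions on the cube given by $\psi(x_\lambda)=\chi_\lambda/\kappa$. Then $\psi(s)=1$, and $\psi$ maps the forms of degree $d$ onto the functions of degree at most $2d$.

Let $V$ be the space of linear forms $\ell$ with $\psi(\ell)\in\operatorname{span}\{g_0,\dots,g_l\}$, and let $(\ell_\nu)$ be an orthonormal basis of $V$. Define $P\in\mathcal K^0$ by
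$$q_P=\sum_\nu\ell_\nu^2+\sum_{\lambda,\lambda'\text{ conflict}}x_\lambda x_{\lambda'} .$$

**Proposition 8.** *For every $m$ there is $c>0$ such that $P-cJ\in\mathcal K^k$.*

*Proof.* Otherwise $s^kq_P$ is not an interior point of $\mathcal F^{k+2}_{k+2}$. Then there is a nonzero linear functional $F$ on forms of degree $k+2$ that is nonnegative on this cone and has $F(s^kq_P)\le0$. Since $F$ is nonnegative on monomials, we may normalize $F(s^{k+2})=1$.

For $|\alpha|=k$, the functional $F$ vanishes on $x^\alpha\ell_\nu^2$, and on $x^\alpha x_\lambda x_{\lambda'}$ when $\lambda,\lambda'$ conflict. By Cauchy–Schwarz it also vanishes on $x^\alpha\ell_\nu x_\lambda$ for every $\lambda$. Thus $F$ vanishes on the forms of degree $k+2$ in the ideal generated by $V$ and the conflicting products. We write $\equiv$ for congruence modulo this ideal. Linear forms with the same image under $\psi$ are congruent.

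*Step 1: two relations.* Add an index $*$ with $y_*=1$. For $i,j\in\Omega\cup\{*\}$ choose linear forms $Y_{ij}=Y_{ji}$ with $\psi(Y_{ij})=y_iy_j$ and $Y_{ii}=s$. If $\lambda=(\pi,\eta)$ and $j\in\pi\cup\{*\}$, then, with $\eta_*=1$,
$$x_\lambda Y_{ij}\equiv\eta_j\,x_\lambda Y_{i*}.$$
This holds because $y_i(y_j-\eta_j)$ is a linear combination of indicators of labels that conflict with $\lambda$. We also have
$$s\equiv\kappa\sum_\eta x_{(\pi,\eta)},\qquad Y_{j*}\equiv\kappa\sum_\eta\eta_jx_{(\pi,\eta)}.$$
Given any indices $i,j,i',j'$, choose $\pi$ with $j,j'\in\pi\cup\{*\}$. We obtain
$$sY_{ij}\equiv Y_{i*}Y_{j*},\tag{9}$$
$$sY_{ij}Y_{i'j'}\equiv\kappa\sum_\eta\eta_j\eta_{j'}x_{(\pi,\eta)}Y_{i*}Y_{i'*}\equiv sY_{ij'}Y_{i'j}.\tag{10}$$

*Step 2: passing to the cube.* Consider $s$ times a product of $k+1$ forms $Y_{ij}$. By (10), its class does not depend on how the indices are paired. Since $Y_{ii}=Y_{**}$, the class depends only on which elements of $\Omega$ occur an odd number of times. In other words, it depends only on the multilinear monomial to which $\psi$ maps it.

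These monomials are linearly independent, and the $Y_{ij}$ span the linear forms up to congruence. Hence there is a linear functional $\tilde F$ on functions of degree at most $2k+2$ such that
$$F(sf)=\tilde F(\psi(f))\quad\text{for all forms }f\text{ of degree }k+1.$$
It satisfies
$$\tilde F(1)=1,\qquad \tilde F(g_ah)=0\ \ (\deg h\le2k),\qquad \tilde F(h^2)\ge0\ \ (\deg h\le k+1).\tag{11}$$
The second property holds because $g_a\in\psi(V)$. For the third, write $h=\psi(p)$ with $p=\sum_iY_{i*}p_i$, where the $p_i$ are forms of degree $k/2$. By (9), $p^2\equiv s\sum_{i,j}Y_{ij}p_ip_j$, so $\tilde F(h^2)=F(p^2)\ge0$.

*Step 3: the contradiction.* Put $\mu_i=\tilde F(\tau^{2i})\ge0$ for $0\le i\le k+1$. For $i\le k$, (11) gives
$$\tfrac14\mu_i-\mu_{i+1}=\tilde F(\tau^{2i}w_0^2)\ge0 .$$
Hence $\mu_i\le4^{-i}$. The polynomial
$$\rho=\prod_{i=0}^k\Big(1-\frac{\tau^2}{(2i+1)^2}\Big)$$
vanishes for $(w_1,\dots,w_l)\in\{\pm1\}^l$. Reducing it to multilinear form in $w$ gives $\rho=\sum_{a\ge1}g_ah_a$ with $\deg h_a\le2k$. Therefore
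$$0=\tilde F(\rho)\ge2-\prod_{i=0}^k\Big(1+\frac1{4(2i+1)^2}\Big)\ge2-\exp(\pi^2/32)>0,$$
which is absurd. $\square$

**Proposition 9.** *If $m$ is large enough in terms of $k$, there is a linear functional $L$ on $\mathbb R[x]$ with the following properties.*

*(i) $L(1)=1$, $L(q_P)=0$, and $L(sf)=L(f)$ for all $f$.*

*(ii) $L$ is bounded on the set of all monomials.*

*(iii) $L(x^\beta p^2)\ge0$ whenever $|\beta|\le B$ and $p$ is a polynomial of degree at most $k/2$.*

*Proof.* Let $D=2B+2k$ and $m>2D$. Given a function $f$ on the cube, average it over the group of permutations within the blocks. The result is represented by a unique polynomial $R(f)\in\mathbb R[w]$ of degree at most $m$ in each variable. Put $L=\Lambda\circ R\circ\psi$.

Property (i) holds because $\psi(s)=1$, conflicting products map to zero, and $R(\psi(\ell_\nu)^2)\in\mathfrak q$. Property (ii) holds because $\psi(x^\alpha)$ is $\kappa^{-|\alpha|}$ times one of finitely many indicator functions.

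In (iii), the function $h=\psi(p)$ has degree at most $k$. If $\psi(x^\beta)\ne0$, it is a positive multiple of the indicator $\chi$ of a subcube with at most $2B$ fixed coordinates. Suppose that $b_a^\pm$ coordinates of $\Omega_a$ are fixed to $\pm1$. On an orbit of the group, the probability that $\chi=1$ is a positive constant times
$$\prod_a\ \prod_\pm\ \prod_{0\le i<b_a^\pm}\big(m-2i\pm\sqrt m\,w_a\big).$$

Given $\chi=1$, the free coordinates in the different blocks are independent and uniform on slices. Expand the restriction of $h$ in the product of the bases of Lemma 2, with $N=m-b_a^+-b_a^-\ge2k$ in block $a$. This gives
$$R(\chi h^2)=\sum_{\mu=(\mu_0,\dots,\mu_l)} u_\mu(w)^2\ \prod_a\ \prod_\pm\ \prod_{0\le i<b_a^\pm+j_{\mu_a}}\Big(1\pm\frac{\sqrt m}{m-2i}\,w_a\Big),\tag{12}$$
where $\deg u_\mu\le k-\sum_aj_{\mu_a}$ and positive constants have been absorbed into the $u_\mu$. The two sides agree on every orbit, and the right side has degree at most $D\le m$. So (12) is an identity of polynomials.

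Each weight $\omega$ multiplying a square in (12) has at most $D$ factors, and $i\le D$ in each factor. As $m\to\infty$, these weights tend to $1$ coefficientwise, uniformly in $\beta$ and $\mu$. The quadratic form $u\mapsto\Lambda(\omega u^2)$ is defined on the finite-dimensional space of polynomials of degree at most $k$ modulo $\mathfrak q$. By Lemma 7 it is positive definite for $\omega=1$. It is therefore positive definite for all these weights once $m$ is large, which proves (iii). $\square$

### 4.3 From a bounded level to all levels

Fix $m$ and $L$ as in Proposition 9, and then $c$ as in Proposition 8. Let $n_0$ be the number of labels.

Laurent and Vargas [10] show that bordering a matrix outside $\mathcal K^0$ with a zero row and column removes it from every $\mathcal K^r$. We use a small positive border instead, chosen so that the matrix stays in $\mathcal K^k$. Add a variable $x_0$, keep the notation $s=\sum_\lambda x_\lambda$, and put $\hat s=x_0+s$. For $0<\delta\le1$ define $M_\delta$ by
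$$q_{M_\delta}(x_0,x)=q_P(x)-c(k+1)\delta^ks^2+ck\,\delta^{k+1}s\hat s .$$

*Proof of Theorem 2.* The identity
$$a^{k+1}-(k+1)ab^k+kb^{k+1}=(a-b)^2\sum_{i=0}^{k-1}(i+1)a^{k-1-i}b^i,$$
applied with $a=s$ and $b=\delta\hat s$, gives
$$\hat s^kq_{M_\delta}=(\hat s^k-s^k)q_P+s^k(q_P-cs^2)+cs(s-\delta\hat s)^2\sum_{i=0}^{k-1}(i+1)s^{k-1-i}(\delta\hat s)^i .$$
The first and third summands lie in $\mathcal F_2^{k+2}$. The second lies in $\mathcal F_{k+2}^{k+2}$ by Proposition 8. So $M_\delta\in\mathcal K^k$ for every $\delta$.

Now let $r\ge1$, $\delta\le1/(2kr)$ and $\gamma=c\delta^{k+2}/16$. Suppose that $M_\delta+\gamma J\in\mathbb H^r_k$. Setting $x_0=1$ in a certificate gives
$$f(x):=(1+s)^r\big(q_{M_\delta}(1,x)+\gamma(1+s)^2\big)=\sum_\beta(rx)^\beta\sigma_\beta(rx),\tag{13}$$
where each $\sigma_\beta$ is a sum of squares of polynomials of degree at most $k/2$. Below, $C_1,C_2,C_3$ are constants that do not depend on $r$ or $\delta$.

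We first bound the $\sigma_\beta$. On the box $[1,2]^{n_0}$ we have $x^\beta\ge1$ and $(1+s/r)^r\le\exp(2n_0)$. Hence
$$\sum_\beta\sigma_\beta(x)\le f(x/r)\le C_1$$
on this box. The $\sigma_\beta$ are nonnegative, and on polynomials of degree at most $k$ the $L^1$-norm over the box is equivalent to the $\ell_1$-norm $\|\cdot\|_1$ of the coefficients. Integrating gives $\sum_\beta\|\sigma_\beta\|_1\le C_2$.

Next we apply $L$ to $f(\delta x)$. By Proposition 9(iii), the summands of (13) with $|\beta|\le B$ contribute nonnegative amounts. Proposition 9(ii) and $r\delta\le1$ bound the others, so
$$L(f(\delta x))\ge-C_3(r\delta)^{B+1}.$$
On the other hand, Proposition 9(i) gives
$$L(f(\delta x))=(1+\delta)^r\big(-c\delta^{k+2}(1-k\delta)+\gamma(1+\delta)^2\big)\le-\tfrac c4\,\delta^{k+2}.$$
Therefore
$$\tfrac c4\,\delta^{k+2}\le C_3(r\delta)^{(k+2)(k+3)}.\tag{14}$$

Take $\delta=\theta r^{-(k+3)/(k+2)}$ with $0<\theta\le1/(2k)$. The powers of $r$ in (14) cancel, leaving $\frac c4\theta^{k+2}\le C_3\theta^{(k+2)(k+3)}$. This is false for a sufficiently small $\theta$, which depends only on $k$. For this choice,
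$$M_\delta+\tfrac{c}{16}\theta^{k+2}r^{-(k+3)}J\notin\mathbb H^r_k .$$

The entries of $M_\delta$ are bounded independently of $\delta$. Dividing by such a bound proves the theorem for $n=n_k:=n_0+1$. For larger $n$, replace $x_0$ by a sum of new variables. This duplicates a row and column, and it preserves both membership and non-membership in every $\mathbb H^r_k$. The last assertion of the theorem follows because $J\in\mathbb H^r_k$. $\square$

**Corollary 10.** *Let $k\ge2$ be even and $n\ge n_k$. Then $\mathbb H^r_k=\mathbb H^r_{k+2}$ if and only if $r<k$. In particular, for $n\ge n_2$, we have $\mathcal Q^r=\mathcal K^r$ if and only if $r\le1$.*

*Proof.* If $r<k$, no square of degree $k+2$ occurs at level $r$. If $r\ge k$, then $\mathbb H^r_{k+2}$ contains $\mathbb H^k_{k+2}$, and Theorem 2 applies. $\square$

**Remark.** The matrices $M_\delta$ are invariant under the group $G$ that permutes the elements of each block and permutes the blocks $\Omega_1,\dots,\Omega_l$. A pair of labels involves at most four elements of $\Omega$. So the space $\mathbb S^G$ of invariant matrices has dimension bounded by an absolute constant. For $n=n_k$, the separation thus already occurs between the symmetry-reduced cones $(\mathbb H^k_{k+2})^G$ and $(\mathbb H^r_k)^G$ of [5], in a space whose dimension does not grow with $k$ or $r$.
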